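# Satisficing Regret Minimization in Bandits: A Short Proof of the Constant Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ma and Zhu showed that their algorithm SELECT turns any bandit oracle with sub-linear regret into a learner with constant expected satisficing regret, provided that the best arm exceeds the satisficing level. We give a short proof of their theorem, for the same algorithm and under the same condition. The idea is to charge the learner a penalty, proportional to the exceeding gap, whenever it abandons a candidate arm. Regret and penalty together still obey the oracle's bound, up to constant and logarithmic factors. Subtracting the penalty leaves a maximization in one real variable, which gives the constant bound, the sub-linear bound, and the guarantee for an unattainable level. The proof needs no critical round and no tail estimate for the number of rounds.

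## 1. Introduction

A learner in a bandit problem chooses repeatedly among arms of unknown quality and sees only a noisy reward from each choice. She is traditionally compared with the best arm. Often, however, her task is only to meet a target, such as a prescribed service level. Simon (1956) called this *satisficing*. The matching performance measure, *satisficing regret*, adds up the amounts by which the mean rewards of the chosen arms fall short of the target.

Feng et al. (2024) proved that this regret can be bounded independently of the time horizon in any class of bandit problems that admits sub-linear standard regret. Their algorithm, SELECT, works in rounds. Each round obtains a candidate arm from a learning oracle and keeps it until it fails a confidence test.

Their proof has several stages. It first bounds the regret of one round. It then combines Markov's inequality with a second concentration argument to show that every round beyond a critical index ends with probability at most $1/4$. It locates that index through a transcendental equation and sums the early and late rounds separately, the latter against a geometric tail. A third summation gives the horizon-dependent bound, and the case of an unattainable target is proved separately. We show that one inequality, summed once, suffices.

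### 1.1 Main Contributions

We reprove the main theorem of Feng et al. (2024), their Theorem 1, at full strength.

- In Section 4, we add a restart penalty to the loss of each round and bound the two together (Proposition 1). The bound holds in every round and for every value of the gap, so early and late rounds need not be distinguished.
- Summing it shows that the expected regret is at most
$$\max_{1\le x\le T}\{g(x)-\Delta x\},$$
where $g$ is essentially the oracle's regret bound and $\Delta$ is the amount by which the best arm exceeds the target (Proposition 2). Both terms of the main theorem follow from this formula. So does Theorem 2 of Feng et al. (2024), on unattainable targets.
- Appendix A contains the complete proof. Its only external ingredient is one application of the Azuma–Hoeffding inequality.

We do not revisit the lower bounds or the light-tailed variants in that paper.

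### 1.2 Related Works

The closest work is Feng et al. (2024), with conference version Feng et al. (2025). The algorithm and the two theorems are theirs. We also reuse, and reprove, two of their observations. First, an arm sampled from the oracle's trajectory has expected gap equal to the oracle's average regret. Second, a non-satisficing arm passes the test only when its confidence interval fails. Our last step, removing a logarithm from an implicit inequality, is routine and also has a counterpart in their proof.

For finitely many arms, bounded regret with a known optimal mean was studied by Bubeck et al. (2013) and Garivier et al. (2019). General thresholds were treated by Michel et al. (2023) and Rouyer et al. (2026). Recent work considers combinatorial actions (Özyıldırım et al. 2026), nonstationary rewards (Zhang et al. 2026), and an extension of SELECT to knapsack constraints (Feng et al. 2026). We know of no analysis of SELECT other than the one described above.

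Obtaining a gap-dependent bound by subtracting a linear term from a sub-linear one is the *self-bounding* technique of online learning (Gaillard et al. 2014, Wei and Luo 2018, Zimmert and Seldin 2021). There, the linear term comes from a lower bound on the regret itself. Satisficing regret has no such lower bound, since an abandoned arm may have cost nothing. Our contribution is to supply the linear term through a restart penalty. Counting failed confidence intervals in expectation is familiar from the analysis of UCB (Auer et al. 2002).

## 2. Problem Formulation

We use the model of Feng et al. (2024). A problem class consists of an arm set $\mathcal A$ and a family $\mathcal R$ of functions $\mathcal A\to[0,1]$. An unknown $r\in\mathcal R$ is fixed, with best arm $A^*$. At time $t$ the learner pulls $A_t$ and receives $Y_t\in[0,1]$, whose conditional mean given $A_t$ and the past is $r(A_t)$. The past includes the learner's own random draws.

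Write $z_+=\max\{z,0\}$. For a satisficing level $S$ and a horizon $T$, the satisficing and standard regrets are
$$\mathtt{Regret}_S=\sum_{t=1}^T\big(S-r(A_t)\big)_+,\qquad \mathtt{Regret}=\sum_{t=1}^T\big(r(A^*)-r(A_t)\big).$$
The instance is *realizable* if $r(A^*)\ge S$, and then $\Delta_S^*=r(A^*)-S$ is its *exceeding gap*. We assume $S\ge0$, since otherwise $\mathtt{Regret}_S=0$.

To treat all instances together, define
$$\mathtt{Loss}=\sum_{t=1}^T\big(\min\{S,r(A^*)\}-r(A_t)\big)_+,\qquad \Delta=\big(r(A^*)-S\big)_+\in[0,1].$$
In the realizable case, $\mathtt{Loss}=\mathtt{Regret}_S$ and $\Delta=\Delta_S^*$. Otherwise, $\mathtt{Loss}=\mathtt{Regret}$ and $\Delta=0$. In both cases, a pull of arm $A$ has loss at most $r(A^*)-r(A)\le1$, and it has no loss if $r(A)\ge S$.

The symbol $\lesssim$ hides factors that depend only on the exponents $\alpha,\beta$ introduced next, as does the polylog notation of Feng et al. (2024).

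## 3. SELECT: Sampling and Lower Confidence Bound Testing

We recall the algorithm, starting with its requirement on the oracle.

**Condition 1.** *There are constants $C_1\ge1$, $1/2\le\alpha<1$, $\beta\ge0$ and algorithms $\mathtt{ALG}(t)$, $t\ge2$, such that on every instance of the class, $\mathtt{ALG}(t)$ has expected standard regret at most $C_1t^\alpha\log(t)^\beta$ over $t$ steps.*

Set
$$u_i=2^{i/\alpha},\qquad \gamma_i=u_i^{\alpha-1},\qquad t_i=\lceil u_i\rceil,\qquad T_i=\lceil\gamma_i^{-2}\rceil,\qquad \rho(n)=\sqrt{\frac{4\log n}{n}}.$$
Round $i=1,2,\dots$ of SELECT has three steps.

**Step 1. Candidate.** Run a fresh copy of $\mathtt{ALG}(t_i)$. Choose one of its $t_i$ pulls uniformly at random, and call that arm $\hat A_i$.

**Step 2. Forced sampling.** Pull $\hat A_i$ a further $T_i$ times.

**Step 3. Testing.** Let $\bar Y_n$ be the average of the first $n$ rewards received since Step 2 began. For $n=T_i,T_i+1,\dots$, pull $\hat A_i$ again if $\bar Y_n-\rho(n)\ge S$, and otherwise end the round.

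Since $1/2\le\alpha<1$, the parameters satisfy, for $i\ge1$,
$$u_i\gamma_i=2^i,\qquad 2\le T_i\le t_i\le\min\{2u_i,4^i\}.\tag{1}$$

**Remark 1.** None of the steps uses $T$. We therefore let the interaction run indefinitely and count only the first $T$ pulls in $\mathtt{Loss}$. Given the history before a round, the later rewards again follow the model of Section 2 with the same $r$. Condition 1 thus applies to each oracle call conditionally on that history.

## 4. Regret Analysis

The following is the main theorem of Feng et al. (2024), with the logarithmic factors written out. Let $b=\max\{\beta,1/2\}$.

**Theorem 1.** *Under Condition 1, on every realizable instance, SELECT satisfies*
$$\mathbb E[\mathtt{Regret}_S]\lesssim\min\left\{C_1^{\frac1{1-\alpha}}\Big(\frac1{\Delta_S^*}\Big)^{\frac\alpha{1-\alpha}}\log\Big(\frac{2C_1}{\Delta_S^*}\Big)^{\frac b{1-\alpha}},\ \ C_1T^\alpha\log(2T)^b\right\}.$$

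The first term does not depend on $T$. It is read as $+\infty$ when $\Delta_S^*=0$.

*Proof Sketch.* All details are in Appendix A. Let $\mathtt{Loss}_i$ be the total loss of round $i$, and charge a penalty $\Delta u_i$ if that round ends. A round can end only when the candidate's suboptimality, the estimation error and the confidence radius together exceed $\Delta$. Each of these is of order $\gamma_i$ on average, up to $C_1$ and logarithms. The expected penalty is therefore comparable to the oracle's regret bound for the round.

**Proposition 1.** *On every instance and for every $i\ge1$, conditionally on the history at the start of round $i$,*
$$\mathbb E\big[\mathtt{Loss}_i+\Delta u_i\mathbf 1\{\text{round } i\text{ ends}\}\big]\le14\,C_1\,2^i(2i)^b .$$

We sum this over the rounds that start by time $T$ and keep only the last penalty paid.

**Proposition 2.** *Let $g(x)=56\,C_1x^\alpha\big(2\log_2(2x)\big)^b$. On every instance,*
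$$\mathbb E[\mathtt{Loss}]\le\max_{1\le x\le T}\{g(x)-\Delta x\}.$$

The maximizer satisfies both $\Delta x\le g(x)$ and $x\le T$. These two constraints give the two terms of Theorem 1. ∎

Proposition 2 does not assume realizability, so it also gives the companion theorem of Feng et al. (2024).

**Theorem 2.** *Under Condition 1, on every non-realizable instance, SELECT satisfies $\mathbb E[\mathtt{Regret}]\lesssim C_1T^\alpha\log(2T)^b$.*

*Proof.* Here $\mathtt{Loss}=\mathtt{Regret}$ and $\Delta=0$, so Proposition 2 reads $\mathbb E[\mathtt{Regret}]\le g(T)$. ∎

**Remark 2.** Feng et al. (2024) state both theorems with unspecified polylogarithmic factors. For $\beta\ge1/2$, our powers of the logarithm equal those obtained in their proofs. Appendix B recovers their powers for $\beta<1/2$ as well.

## 5. Examples

Substituting the oracle parameters listed by Feng et al. (2024) into Theorem 1 gives their three constant bounds.

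1. **Finite-armed bandits.** With $K$ arms, $C_1=O(\sqrt K)$ and $\alpha=\beta=1/2$. The bound is of order $(K/\Delta_S^*)\log(2K/\Delta_S^*)$.
2. **Concave bandits.** In dimension $d$, $C_1=\mathrm{poly}(d)$, $\alpha=1/2$ and $\beta=2$. The bound is of order $(\mathrm{poly}(d)/\Delta_S^*)\log(2d/\Delta_S^*)^4$.
3. **Lipschitz bandits.** With Lipschitz constant $L\ge1$ on $[0,1]^d$, $C_1=O(L^{d/(d+2)})$, $\alpha=(d+1)/(d+2)$ and $\beta=1/2$. For fixed $d$, the bound is of order $L^d(\Delta_S^*)^{-(d+1)}\log(2L/\Delta_S^*)^{(d+2)/2}$.

## 6. Conclusion

The constant satisficing regret of SELECT comes from comparing two growth rates. The restart penalty is linear in the length of an oracle call, yet its expectation is controlled by a sub-linear function of that length. This comparison replaces the analysis of how many rounds occur, and it covers the realizable and non-realizable cases together. It would be interesting to know whether a similar penalty shortens the analysis under resource constraints.

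# Appendix

## A. Proof of Theorem 1

Let $x\in[1,T]$ attain the maximum in Proposition 2. Then $\mathbb E[\mathtt{Regret}_S]\le g(x)\le g(T)$, which gives the second term.

For the first term, let $\Delta>0$ and $\ell=\log(2C_1/\Delta)\ge\log2$. The loss is nonnegative, so $\Delta x\le g(x)$, and hence
$$x^{1-\alpha}\lesssim\frac{C_1}{\Delta}\log(2x)^b.$$
Since $\log(2x)^b\lesssim x^{(1-\alpha)/2}$, we get $x^{(1-\alpha)/2}\lesssim C_1/\Delta$. Taking logarithms and substituting back,
$$\log(2x)\lesssim\ell,\qquad x\lesssim\big(C_1\ell^b/\Delta\big)^{\frac1{1-\alpha}}.\tag{2}$$
Thus $g(x)\lesssim C_1\ell^b\,(C_1\ell^b/\Delta)^{\alpha/(1-\alpha)}$, which is the first term. ∎

### A.1 Proof of Proposition 1

Condition on the history at the start of round $i$. Let $G=r(A^*)-r(\hat A_i)$, and let $B$ be the number of tests in this round at which $|\bar Y_n-r(\hat A_i)|\ge\rho(n)$. With $\varepsilon=C_1\gamma_i(2i)^b$, we have
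$$\mathbb E[G]\le\varepsilon,\qquad \mathbb E[B]\le\varepsilon,\qquad \rho(n)\le3\varepsilon\ \text{ for all } n\ge T_i.\tag{3}$$
We check these in turn, using (1).

- The candidate is drawn uniformly from the oracle's pulls, so $t_i\mathbb E[G]$ is the oracle's expected regret. Hence $\mathbb E[G]\le C_1t_i^{\alpha-1}\log(t_i)^\beta\le C_1\gamma_i(2i)^\beta$.
- Conditionally on Step 1, apply Lemma 1 (Appendix C) to the centered rewards $Y_t-r(\hat A_i)$ of Steps 2 and 3, continued by zeros if the round ends. The test at sample size $n$ takes place and counts toward $B$ with probability at most $2n^{-8}$. Hence $\mathbb E[B]\le T_i^{-1}\sum_{n\ge2}2n^{-7}\le T_i^{-1}\le\gamma_i$.
- The function $\log(ey)/y$ decreases on $[1,\infty)$, and $1\le\gamma_i^{-2}\le\min\{n,4^i\}$. Hence $\rho(n)^2\le4\gamma_i^2\log(e4^i)\le12\,i\gamma_i^2\le9\varepsilon^2$.

*The loss.* Step 1 has expected loss at most $t_i\mathbb E[G]$, and Step 2 has loss at most $T_iG$. A pull in Step 3 has positive loss only if the preceding test had $\bar Y_n-\rho(n)\ge S>r(\hat A_i)$, and such a test counts toward $B$. So Step 3 has loss at most $B$. By (1) and (3),
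$$\mathbb E[\mathtt{Loss}_i]\le(t_i+T_i)\,\mathbb E[G]+\mathbb E[B]\le6u_i\varepsilon.\tag{4}$$

*The penalty.* If the round ends at sample size $n$, then $S>\bar Y_n-\rho(n)$, so
$$r(A^*)-S<G+\big(r(\hat A_i)-\bar Y_n\big)+\rho(n)\le G+B+2\rho(n).$$
The last step holds because $r(\hat A_i)-\bar Y_n$ is at most $\rho(n)$ if $B=0$, and at most $1\le B$ otherwise. Therefore $\Delta\mathbf 1\{\text{round } i\text{ ends}\}\le G+B+6\varepsilon$ on every sample path, and
$$\Delta\Pr(\text{round } i\text{ ends})\le8\varepsilon.\tag{5}$$

Adding $u_i$ times (5) to (4) gives the bound $14u_i\varepsilon=14\,C_12^i(2i)^b$. ∎

### A.2 Proof of Proposition 2

Let $I\le T$ be the round containing time $T$, and let $X=u_{I-1}$. If $I=1$, then $X=1$ and $\Delta X\le1$. If $I\ge2$, then round $I-1$ lasted at least $X$ steps, ended before time $T$, and paid the penalty $\Delta X$. In both cases $1\le X\le T$ and
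$$\mathtt{Loss}+\Delta X\le1+\sum_{i=1}^{I}\big(\mathtt{Loss}_i+\Delta u_i\mathbf 1\{\text{round } i\text{ ends}\}\big).$$
The event $\{I\ge i\}$ says that round $i$ starts by time $T$, so it is determined when that round starts. We may therefore apply Proposition 1 to each term:
$$\mathbb E[\mathtt{Loss}+\Delta X]\le1+14\,C_1\,\mathbb E\Big[\sum_{i=1}^I2^i(2i)^b\Big]\le14\,C_1\,\mathbb E\big[2^{I+1}(2I)^b\big]\le\mathbb E[g(X)].$$
The second inequality uses $\sum_{i=1}^I2^i=2^{I+1}-2$. The third uses $2^{I+1}=4X^\alpha$ and $I=1+\alpha\log_2X\le\log_2(2X)$. Consequently,
$$\mathbb E[\mathtt{Loss}]\le\mathbb E[g(X)-\Delta X]\le\max_{1\le x\le T}\{g(x)-\Delta x\}.\qquad∎$$

## B. Logarithmic Factors When $\beta<1/2$

This refinement is not needed for Theorems 1 and 2. Let $\beta<1/2$, and put $\theta_i=(2i)^{\beta-1/2}\le1$.

The proof of (3) bounds $\mathbb E[G]$ and $\mathbb E[B]$ by $\theta_i\varepsilon$, so (4) holds with an extra factor $\theta_i$ on the right. Proposition 1 therefore remains true when its penalty and its right-hand side are both multiplied by $\theta_i$. Since $\theta_i$ decreases and $\theta_i(2i)^b=(2i)^\beta$ is nondecreasing, the summation in Appendix A.2 gives
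$$\mathbb E[\mathtt{Loss}]\le\mathbb E\big[\theta_I\,(g(X)-\Delta X)\big]\lesssim C_1\,\mathbb E\big[X^\alpha\log(2X)^\beta\,\mathbf 1\{\Delta X\le g(X)\}\big].$$

Using $X\le T$, this is $\lesssim C_1T^\alpha\log(2T)^\beta$. For $\Delta>0$, the bounds (2) hold for every $x\ge1$ with $\Delta x\le g(x)$. Applying them to $X$ gives the first term of Theorem 1 with the logarithm raised to the power $\beta+\frac{\alpha}{2(1-\alpha)}$. These are the powers in the proofs of Feng et al. (2024).

## C. Auxiliary Results

**Lemma 1** (Azuma–Hoeffding inequality; Hoeffding 1963, see also Cesa-Bianchi and Lugosi 2006, Lemma A.7). *Let $\xi_1,\xi_2,\dots$ be martingale differences with values in a fixed interval of length one. Then for every $n\ge1$ and $z>0$,*
$$\Pr\big(|\xi_1+\dots+\xi_n|\ge nz\big)\le2\exp(-2nz^2).$$
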